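\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\ba}{ba}
\DeclareMathOperator{\ca}{ca}
\newcommand{\bacore}{\mathop{\textup{ba-core}}\nolimits}
\newcommand{\cacore}{\mathop{\textup{ca-core}}\nolimits}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Countably Additive Core of Infinite Games:\\
Why Balancedness Must Be Transfinite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study when a transferable utility game with infinitely many players has a
countably additive allocation in its core. We exhibit a compact family of
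three-valued games with countably many players in which the games having such
an allocation form a complete analytic set. Hence no condition of the
Bondareva-Shapley type, that is, no Borel requirement imposed on all countable
systems of weights, characterizes these games.

The difficulty lies entirely in the attainment of an infimum. For every game
with countably many players, signed or not, with or without restricted
cooperation, we show that two iterated limits of almost balanced collections
give the infimum of the totals of the coalitionally rational payoff vectors.
One limit is not enough.

Non-emptiness itself is characterized by iterating the limits through all
countable ordinals, and no countable stage suffices. This characterization
also holds for regular games on Polish spaces of players, where even the
infimum needs all countable ordinals.
\end{abstract}

\noindent{\it Keywords:\/} TU games with infinitely many players, countably
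additive core, balancedness, restricted cooperation, analytic sets

\smallskip
\noindent{\it 2020 Mathematics Subject Classification:\/} 91A12, 91A07, 03E15

\smallskip
\noindent{\it JEL Classification:\/} C71

\section{Introduction}

An allocation lies in the core \citep{Gillies1959} of a transferable utility
cooperative game (TU game) if it distributes the value of the grand coalition
and no coalition can do better on its own. With finitely many players, the
Bondareva-Shapley Theorem \citep{Bondareva1963,Shapley1967,Faigle1989} says
that an empty core always has a simple witness: a balanced collection of
coalitions which claims more than the grand coalition has.

\citet{Schmeidler1967} and \citet{Kannai1969} carried the theorem over to
non-negative games with infinitely many players, and \citet{BP2023} to all
games on a field of sets that are bounded below. The last paper also derives a
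limiting property of such games: if arbitrarily small subsidies to the grand
coalition make the core non-empty, then no subsidy is needed.

In these results an allocation is a bounded additive set function. It may
distribute a positive amount among countably many players while paying zero to
each of them. To obtain payoff vectors one has to require countable
additivity, and \citet{Kannai1992} singles out the question of when the core
has a countably additive element.

Two kinds of answers are known. \citet{Kannai1969} gave a criterion for
non-negative games without restricted cooperation which, as \citet{BP2024}
point out, bears little resemblance to balancedness. \citet{BP2024} and
\citet{CP2027} gave criteria for all games in terms of the closure of a cone,
that is, in terms of arbitrary nets of weight systems. These answers leave open
whether there is a criterion of the classical form, in which an empty core is
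witnessed by a countable collection, a sequence of collections, or some other
countable object. One candidate is ruled out in \citet[Remark~21]{BP2024}.

Our contribution is to rule out all candidates, and to determine what holds
instead. For countably many players we prove the following.
\begin{itemize}
\item Already in a compact family of games with values in $\{0,1,2\}$, the
games with a non-empty countably additive core form a complete analytic set.
Thus emptiness has no countable witnesses that can be checked by a Borel
condition (Theorem~\ref{thm:no}). The same is true for exact games
(Corollary~\ref{cor:exact}).
\item Up to an arbitrarily small subsidy, a Bondareva-Shapley Theorem does hold,
for every signed game with or without restricted cooperation. It takes two
iterated limits of sequences of collections, and one limit does not suffice
(Theorem~\ref{thm:two} and Example~\ref{ex:one}). So the failure of the
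limiting property is the only obstruction.
\item Without a subsidy, the limits have to be iterated through all countable
ordinals. Each further limit detects an empty core that the earlier ones miss
(Theorems~\ref{thm:trans} and~\ref{thm:strict}).
\end{itemize}
The transfinite criterion extends to a continuum of players under a regularity
assumption, which cannot be dropped. There, even the problem with a subsidy is
transfinite (Theorem~\ref{thm:cont}).

Several of the ideas have a history outside game theory. Transfinite weak*
sequential closures go back to \citet{Banach1932}. For countably many players,
Theorem~\ref{thm:trans} is an instance of the classical fact that they exhaust
the weak* closure of a convex set in the dual of a separable Banach space.
Subspaces and convex sets needing arbitrarily many steps were constructed by
\citet{McGehee1968}, \citet{HS1996} and \citet{Ostrovskii2021}, among others;
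the last two papers use well-founded trees. Excluding a characterization by its
descriptive complexity is familiar from sets of uniqueness \citep{KL1987}, and
\citet{Kaufman1991} studied the complexity of norm attainment.
\citet{AH1992} showed that attainment and duality can fail for fractional
matchings and covers of infinite hypergraphs. Our proof of
Theorem~\ref{thm:trans} combines the selection argument of the capacitability
theorem \citep{Choquet1954} with the centered systems of \citet{BP2023}. The
main new ingredients are the games of Section~\ref{sec:no}, which encode a
linear order by coalitions alone, and the gluing argument of
Section~\ref{sec:two}, which stops the iteration at the second step.

The paper is organized as follows. Sections~\ref{sec:prel}
and~\ref{sec:BS} introduce games, cores and balancedness, and state the main
results. Section~\ref{sec:tools} collects the tools. Sections~\ref{sec:no},
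\ref{sec:two} and~\ref{sec:trans} contain the proofs, together with
corollaries and an example showing tightness. Section~\ref{sec:cont} treats
games with a continuum of players.

\section{Preliminaries of infinite TU games}\label{sec:prel}

Let $N$ be a non-empty set of players and let $\Sigma$ be a $\sigma$-field
over~$N$. If $N$ is countable, we always take $\Sigma=\mathcal P(N)$. The
{\it feasible coalitions\/} form a collection $\A\subseteq\Sigma$ with
$\emptyset,N\in\A$, and cooperation is {\it restricted\/} if $\A$ is not a
field. A {\it game\/} is a function $v\colon\A\to\R$ with $v(\emptyset)=0$. We
assume nothing about its sign or boundedness unless we say so. For $\eps>0$,
the game $v_\eps$ is obtained from $v$ by adding $\eps$ to the value of~$N$.

Let $\ba(\Sigma)$ and $\ca(\Sigma)$ be the spaces of bounded additive and of
bounded countably additive set functions on~$\Sigma$. We write $|\mu|$ for the
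variation of~$\mu$, $\chi_S$ for the characteristic function of~$S$, and
$\|g\|$ for the supremum norm of a function~$g$. A {\it majorant\/} of $v$ is
a $\mu\in\ba(\Sigma)$ with $\mu(S)\geq v(S)$ for all $S\in\A$. Put
\begin{align*}
\bacore(v)&=\{\,\mu : \mu \text{ is a majorant of } v \text{ and }
  \mu(N)=v(N)\,\},\\
\cacore(v)&=\bacore(v)\cap\ca(\Sigma),\\
\tau(v)&=\inf\{\,\mu(N):\mu\in\ca(\Sigma)\text{ is a majorant of }v\,\},
\end{align*}
where $\inf\emptyset=\infty$. Any surplus can be handed to a single player.
Therefore $\cacore(v_\eps)$ is non-empty if $v(N)+\eps>\tau(v)$, and it is
empty if $v(N)+\eps<\tau(v)$.

If $N$ is countable, then $\ca(\Sigma)$ is the space $\ell^1(N)$ of summable
{\it payoff vectors\/}~$x$, with $x(S)=\sum_{i\in S}x_i$.
\citet{BP2023,BP2024} define allocations on the field hull of $\A$ only. For
countable $N$ this does not affect the non-emptiness of either core, since
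allocations of both kinds extend to $\mathcal P(N)$. We write
$\N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $T_n=\N\setminus[n]$.

\section{The Bondareva-Shapley Theorem}\label{sec:BS}

A {\it weighted collection\/} consists of finitely many coalitions
$S_p\in\A$ and weights $\lambda_p\geq0$. Its {\it value\/} is
$\sum_p\lambda_pv(S_p)$. The game is {\it balanced\/} if this value is at most
$v(N)$ whenever $\sum_p\lambda_p\chi_{S_p}=\chi_N$. For bounded additive
allocations the following is known.

\begin{theorem}[{\citealp[Theorem~4 and Corollary~6]{BP2023}}]\label{thm:BP}
Let $\A$ be a field and let $v$ be bounded below. The following are
equivalent: $\bacore(v)\neq\emptyset$; the game is balanced;
$\bacore(v_\eps)\neq\emptyset$ for all $\eps>0$.
\end{theorem}

To say that nothing of this kind characterizes the non-emptiness of the
ca-core, we need a space of games and a definition of ``this kind''. Let $N$ be
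countably infinite, and let $\mathcal C$ be the countable collection of its
cofinite subsets. A {\it cofinite game\/} is a game on $\mathcal P(N)$ which
vanishes outside~$\mathcal C$. These games form the Polish space
$\R^{\mathcal C}$ with the product topology.

A {\it test of the Bondareva-Shapley type\/} consists of a Polish space $Z$ and
a Borel set $B\subseteq\R^{\mathcal C}\times Z$. A game $v$ {\it passes\/} the
test if $(v,z)\in B$ for every $z\in Z$. Balancedness is such a test, with $z$
a weighted collection. So are its variants with countable collections, with
signed weights, or with single or multiple sequences of collections converging
pointwise. Continuity of $v$ along monotone sequences is another example.

\begin{theorem}[No Bondareva-Shapley Theorem for the ca-core]\label{thm:no}
Let $N$ be countably infinite. There is a compact set $\mathcal G$ of cofinite
games with the following properties.
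\begin{enumerate}
\item[\rm(i)] Every $v\in\mathcal G$ takes values in $\{0,1,2\}$, is monotone,
superadditive and balanced, and has $\cacore(v_\eps)\neq\emptyset$ for all
$\eps>0$.
\item[\rm(ii)] The set $\{\,v\in\mathcal G:\cacore(v)\neq\emptyset\,\}$ is
complete analytic.
\end{enumerate}
Consequently, no test of the Bondareva-Shapley type is passed by exactly those
games in $\mathcal G$ whose ca-core is non-empty.
\end{theorem}

For the positive results we return to an arbitrary game and consider
collections that are balanced only up to an error. A {\it tolerance\/} is a
bounded $\Sigma$-measurable function $g\colon N\to[0,\infty)$. Put
\begin{align*}
b_0(g)&=\sup\Bigl\{\sum_p\lambda_pv(S_p):
  \Bigl|\sum_p\lambda_p\chi_{S_p}-\chi_N\Bigr|\leq g\Bigr\},\\
q_0(g)&=\sup\Bigl\{\sum_p\lambda_pv(S_p)-\rho v(N):
  \Bigl|\sum_p\lambda_p\chi_{S_p}-\rho\chi_N\Bigr|\leq g\Bigr\}.
\end{align*}
The suprema are over all weighted collections and, in the second line, all
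$\rho\geq0$. Both functionals are monotone in~$g$, and $b_0\geq v(N)$ and
$q_0\geq0$.

We now let the error vanish. Given a monotone functional $\varphi_0$ on the
tolerances with values in $(-\infty,\infty]$, define
\begin{equation}\label{eq:iter}
\varphi_{\alpha+1}(g)=\sup_{g_n\downarrow g}\ \inf_n\varphi_\alpha(g_n),
\qquad
\varphi_\alpha(g)=\sup_{\beta<\alpha}\varphi_\beta(g)
\quad\text{for limit }\alpha .
\end{equation}
The first supremum is over all sequences of tolerances decreasing pointwise
to~$g$. We run the recursion up to the first uncountable ordinal~$\omega_1$.

We call the game {\it weakly $\alpha$-balanced\/} if $b_\alpha(0)=v(N)$, and
{\it $\alpha$-balanced\/} if $q_\alpha(0)=0$. For $\alpha=0$ both notions are
ordinary balancedness. They are sequential counterparts of the two notions of
\citet{BP2024}, in which the weight of the grand coalition is, respectively,
non-negative and free; see Lemma~\ref{lem:seq}.

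\begin{theorem}[Bondareva-Shapley Theorem, up to a subsidy]\label{thm:two}
For every game with a countably infinite set of players, with or without
restricted cooperation,
$$\tau(v)=b_2(0).$$
In particular, $\cacore(v_\eps)\neq\emptyset$ for all $\eps>0$ if and only if
the game is weakly $2$-balanced.
\end{theorem}

Call a game {\it regular\/} if $\Sigma$ is the Borel $\sigma$-field of a Polish
topology on $N$ for which one of the following holds:
\begin{enumerate}
\item[(a)] every feasible coalition is both open and closed;
\item[(b)] $\A=\Sigma$, $v\geq0$, and
$v(S)\leq\sup\{\,v(F):F\subseteq S\text{ is closed}\,\}$ for all
$S\in\Sigma$.
\end{enumerate}
Every game with countably many players satisfies~(a) for the discrete
topology. Every game with countably many feasible coalitions on a standard
Borel space, such as $[0,1]$, satisfies (a) as well. Indeed, countably many
Borel sets can be made open and closed by passing to a finer Polish topology
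with the same Borel sets \citep[Section~13.A]{Kechris1995}.

\begin{theorem}[Bondareva-Shapley Theorem, transfinite form]\label{thm:trans}
A regular game has a non-empty ca-core if and only if it is $\alpha$-balanced
for every countable ordinal~$\alpha$.
\end{theorem}

\begin{theorem}\label{thm:strict}
For every countable ordinal $\alpha\geq1$, the set $\mathcal G$ constructed for
Theorem~\ref{thm:no} contains a game which is $\alpha$-balanced but not
$(\alpha+1)$-balanced.
\end{theorem}

\section{Several notions and tools}\label{sec:tools}

We use the following facts from \citet{Kechris1995}. A subset of a Polish
space $X$ is {\it analytic\/} if it is the projection of a Borel subset of
$X\times Z$ for some Polish space~$Z$. It is {\it complete analytic\/} if,
moreover, every analytic subset of a zero-dimensional Polish space is its
preimage under a continuous map. The complement of a complete analytic set is
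not analytic. The linear orders on $\N$ form a compact subset LO of
$\{0,1\}^{\N\times\N}$. By the Lusin-Sierpi\'nski Theorem
\citep[Section~27.C]{Kechris1995}, those which are not well-orders form a
complete analytic set.

A monotone functional $\psi$ on the tolerances is {\it continuous from
above\/} if $g_n\downarrow g$ implies $\psi(g_n)\to\psi(g)$.

\begin{lemma}\label{lem:iter}
The functionals in \eqref{eq:iter} are monotone in $g$ and non-decreasing
in~$\alpha$. The functional $\varphi_{\omega_1}$ is the least monotone
functional above $\varphi_0$ that is continuous from above.
\end{lemma}

\begin{proof}
Constant sequences give $\varphi_{\alpha+1}\geq\varphi_\alpha$. If $g\leq h$
and $g_n\downarrow g$, then $\max(g_n,h)\downarrow h$, so monotonicity follows
by induction. If $\psi\geq\varphi_0$ is monotone and continuous from above,
induction also gives $\varphi_\alpha\leq\psi$ for all~$\alpha$.

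Let $g_n\downarrow g$. A non-decreasing $\omega_1$-sequence of extended reals
is eventually constant. Hence there is one countable $\alpha$ with
$\varphi_\alpha(g_n)=\varphi_{\omega_1}(g_n)$ for all~$n$, and
$\lim_n\varphi_{\omega_1}(g_n)\leq\varphi_{\alpha+1}(g)
\leq\varphi_{\omega_1}(g)$. The reverse inequality is monotonicity.
\end{proof}

If $\nu$ is a majorant of~$v$, the value of a weighted collection is at most
$\int\sum_p\lambda_p\chi_{S_p}\,d\nu$. Hence
\begin{equation}\label{eq:weak}
b_0(g)\leq\nu(N)+\int g\,d|\nu|,
\qquad
q_0(g)\leq\int g\,d|\nu|\quad\text{if }\nu\in\bacore(v).
\end{equation}
For countably additive $\nu$ the right-hand sides are continuous from above.
So Lemma~\ref{lem:iter} gives
\begin{equation}\label{eq:easy}
b_{\omega_1}(0)\leq\tau(v),
\qquad
q_{\omega_1}(0)=0\quad\text{if }\cacore(v)\neq\emptyset .
\end{equation}

For countable $N$, the recursion amounts to taking iterated limits of
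collections. Let $K_0$ be the set of all pairs $(f,t)$ such that
$$
f=\sum_p\lambda_p\chi_{S_p}-\rho\chi_N,
\qquad t\leq\sum_p\lambda_pv(S_p)-\rho v(N)
$$
for a weighted collection and a $\rho\geq0$. Let $K_{\alpha+1}$ consist of the
limits of sequences $(f_n,t_n)\in K_\alpha$ in which the $f_n$ are uniformly
bounded and converge pointwise. At limit ordinals take unions. Define
$K_\alpha^+$ in the same way, with $\rho=0$. All these sets are convex cones,
they increase with~$\alpha$, and they are closed under lowering~$t$.

\begin{lemma}\label{lem:seq}
If $N$ is countable, then
\begin{align*}
q_\alpha(g)&=\sup\{\,t:(f,t)\in K_\alpha,\ |f|\leq g\,\},\\
b_\alpha(g)&=\sup\{\,t:(f,t)\in K^+_\alpha,\ |f-\chi_N|\leq g\,\}.
\end{align*}
\end{lemma}

\begin{proof}
We use induction, in which only the successor step needs an argument. Let
$(f_n,t_n)\in K_\alpha$ converge to $(f,t)$ as above, with $|f|\leq g$. The
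tolerances $g_n=\max(g,\sup_{m\geq n}|f_m|)$ decrease to~$g$, and
$q_\alpha(g_n)\geq\sup_{m\geq n}t_m\geq t$. Thus $q_{\alpha+1}(g)\geq t$.

Conversely, let $t<q_{\alpha+1}(g)$. There are $g_n\downarrow g$ and
$(f_n,t)\in K_\alpha$ with $|f_n|\leq g_n$. As $N$ is countable, a subsequence
of $(f_n)$ converges pointwise to some~$f$. Then $(f,t)\in K_{\alpha+1}$ and
$|f|\leq g$. For $b_\alpha$, replace $|f|$ and $|f_n|$ by $|f-\chi_N|$ and
$|f_n-\chi_N|$.
\end{proof}

We need linear programming duality in the following form.

\begin{lemma}\label{lem:farkas}
Let $I$ be finite, let $f_1,\dots,f_r,h,g\in\R^I$ with $g\geq0$, and let
$w_1,\dots,w_r,c\in\R$. Suppose that no $y\in\R^I$ satisfies
$$
\langle f_p,y\rangle\geq w_p\quad(p=1,\dots,r),
\qquad \langle h,y\rangle+\langle g,|y|\rangle\leq c .
$$
Then there are $\lambda_1,\dots,\lambda_r,\rho\geq0$ with
$\bigl|\sum_p\lambda_pf_p-\rho h\bigr|\leq\rho g$ and
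$\sum_p\lambda_pw_p>\rho c$.
\end{lemma}

\begin{proof}
Replace $y$ by $y'-y''$ and $|y|$ by $y'+y''$. The resulting linear system has
no solution $y',y''\geq0$. By Farkas' Lemma there are non-negative multipliers
with $\pm(\sum_p\lambda_pf_p-\rho h)-\rho g\leq0$ and
$\sum_p\lambda_pw_p-\rho c>0$.
\end{proof}

Finally, we recall a standard tightness argument. Let $N$ be a Polish space
with Borel $\sigma$-field~$\Sigma$. Fix a complete metric and a dense sequence
$z_1,z_2,\dots$ in~$N$. Let $A_{j,m}$ be the set of points whose distance from
each of $z_1,\dots,z_m$ exceeds $1/j$. For fixed~$j$, these sets decrease to
$\emptyset$ as $m\to\infty$.

\begin{lemma}\label{lem:tight}
Let $\nu\in\ba(\Sigma)$ satisfy $|\nu|(A_{j,m_j})\leq R2^{-j}$ for some
$R$, some indices $m_j$, and all $j\in\N$. Then some $\mu\in\ca(\Sigma)$ agrees
with $\nu$ on all sets that are both open and closed. If $\nu\geq0$, we can
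also have $\mu\geq0$ and $\mu(F)\geq\nu(F)$ for all closed~$F$.
\end{lemma}

\begin{proof}
By the Jordan decomposition we may assume $\nu\geq0$. Let $f_n\downarrow0$ be
bounded continuous functions, and fix $\eps>0$ and $k\in\N$. We claim that
$\{f_n\geq\eps\}\subseteq\bigcup_{j=k}^nA_{j,m_j}$ for some $n\geq k$.
Otherwise, for each $n\geq k$, choose $i_n$ outside this union with
$f_n(i_n)\geq\eps$. For each $j\geq k$, all but finitely many $i_n$ lie in
$m_j$ closed balls of radius~$1/j$. So the sequence is totally bounded and has
a cluster point~$i$. Then $f_l(i)\geq\eps$ for every~$l$, a contradiction.

The claim gives
$\lim_n\int f_n\,d\nu\leq\eps\nu(N)+\|f_1\|R2^{1-k}$, so this limit is zero.
By the Daniell-Stone Theorem \citep[Theorem~4.5.2]{Dudley2002}, there is a
finite Borel measure $\mu\geq0$ with $\int f\,d\mu=\int f\,d\nu$ for all
bounded continuous~$f$. This includes $f=\chi_S$ for open and closed~$S$. For
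closed $F$, take bounded continuous $h_n\downarrow\chi_F$ to get
$\mu(F)=\lim_n\int h_n\,d\nu\geq\nu(F)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:no}}\label{sec:no}

Let $(P,\prec)$ be a countably infinite linearly ordered set, and let
$N=P\times\{0,1\}$. For $s\in P$, call $C_s=\{s\}\times\{0,1\}$ a {\it couple},
and let $L_s=\bigcup_{t\prec s}C_t$. A non-empty finite set $F\subseteq N$ is
{\it dispensable\/} if it contains no whole couple, except possibly the lowest
couple that it meets. Non-empty subsets of dispensable sets are dispensable.
Define a cofinite game by
$$
v_\prec(S)=\begin{cases}
2&\text{if $S=N$,}\\
1&\text{if $N\setminus S$ is dispensable,}\\
0&\text{otherwise.}
\end{cases}
$$
Thus $\bacore(v_\prec)$ consists of all $\nu\geq0$ such that $\nu(N)=2$ and
$\nu(F)\leq1$ for every dispensable~$F$. We write $u$ for a finitely additive
probability on $\mathcal P(N)$ which vanishes on finite sets.

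\begin{lemma}\label{lem:order}
Let $\pi_s$ be the uniform probability on~$C_s$.
\begin{enumerate}
\item[\rm(i)] If $n\geq0$ and $s_1\succ\dots\succ s_n$, then
$\sum_{k=1}^n2^{1-k}\pi_{s_k}+2^{1-n}u\in\bacore(v_\prec)$.
\item[\rm(ii)] The ca-core of $v_\prec$ is empty if and only if $\prec$ is a
well-order.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_1\succ s_2\succ\cdots$ be a finite or infinite sequence, and pay
$2^{-k}$ to each member of~$C_{s_k}$. Let $F$ be dispensable. If $F$ contains
none of these couples, it receives at most $\sum_k2^{-k}\leq1$. If it contains
$C_{s_k}$, then it misses the later couples and has at most one member of each
earlier one. So it receives at most
$\sum_{j<k}2^{-j}+2\cdot2^{-k}=1$. The total paid is $2-2^{1-n}$ for a sequence
of length~$n$, which proves~(i). It is $2$ for an infinite sequence, so the
ca-core is non-empty if $\prec$ is not a well-order.

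Now fix $s\in P$, and let finite sets $X_n$ increase to
$\{\,t:t\succ s\,\}$. The sets $F_{n,i}=C_s\cup(X_n\times\{i\})$, $i=0,1$, are
dispensable, and
\begin{equation}\label{eq:key}
\chi_N-\chi_{F_{n,0}}-\chi_{F_{n,1}}\longrightarrow\chi_{L_s}-\chi_{C_s}
\end{equation}
pointwise and boundedly. If $x\in\cacore(v_\prec)$, then
$x(N)-x(F_{n,0})-x(F_{n,1})\geq0$. Hence $x(C_s)\leq x(L_s)$ for every~$s$. By
countable additivity, the set $\{\,s:x(C_s)>0\,\}$ is therefore non-empty and
has no least element. So $\prec$ is not a well-order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Identify $N$ with $\N\times\{0,1\}$, and let
$\mathcal G=\{\,v_\prec:{\prec}\in\mathrm{LO}\,\}$. The value
$v_\prec(N\setminus F)$ depends only on the order of the finitely many couples
that meet~$F$. So the map ${\prec}\mapsto v_\prec$ is continuous, and
$\mathcal G$ is compact.

(i) The game $v_\prec$ is monotone because dispensability passes to non-empty
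subsets. It is superadditive because, in addition, two disjoint coalitions
cannot both be cofinite. It is balanced because $2u\in\bacore(v_\prec)$. Choose
any $n\geq2$ couples and pay $1/(n-1)$ to each of their members. A dispensable
set contains at most $n+1$ of these $2n$ players, so its complement receives at
least~$1$. We have found a majorant with total $2n/(n-1)$, whence
$\tau(v_\prec)=2$.

(ii) The pairs $(v,x)$ with $x\in\cacore(v)$ form a closed subset of
$\R^{\mathcal C}\times\ell^1(N)$. So the set in~(ii) is analytic. By
Lemma~\ref{lem:order}, its preimage under the map ${\prec}\mapsto v_\prec$
consists of the linear orders that are not well-orders. It is therefore
complete analytic.

Finally, the games in $\mathcal G$ that fail a given test of the
Bondareva-Shapley type form an analytic set. By~(ii), the games in
$\mathcal G$ with an empty ca-core do not.
\end{proof}

In finite games, the prenucleolus is a continuous rule which picks a core
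allocation whenever there is one. Nothing like it exists for payoff vectors of
countably many players.

\begin{corollary}
There is no Borel map $\psi\colon\mathcal G\to\ell^1(N)$ such that
$\psi(v)\in\cacore(v)$ whenever $\cacore(v)\neq\emptyset$.
\end{corollary}

\begin{proof}
Otherwise the set in Theorem~\ref{thm:no}(ii) would equal the Borel set
$\{\,v:\psi(v)\in\cacore(v)\,\}$.
\end{proof}

A game is {\it exact\/} if $v(S)=\min\{\,\nu(S):\nu\in\bacore(v)\,\}$ for
all~$S$. \citet{Schmeidler1972} proved that all core elements of a
non-negative exact game on a $\sigma$-field are countably additive if and only
if the game is continuous at~$N$. For the existence of one such element, the
natural necessary condition is {\it continuity at\/~$\emptyset$}:
$v(S_k)\to0$ whenever $S_k\downarrow\emptyset$. This condition is not
sufficient, and no test of the Bondareva-Shapley type can repair it.

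\begin{corollary}\label{cor:exact}
There is a compact set of cofinite games, all non-negative, exact and
continuous at~$\emptyset$, in which the games with a non-empty ca-core form a
complete analytic set.
\end{corollary}

\begin{proof}
Let $\bar v_\prec(S)=\min\{\,\nu(S):\nu\in\bacore(v_\prec)\,\}$; the minimum
exists by weak* compactness. This game has the same cores as $v_\prec$, so it
is exact. If $N\setminus S$ is infinite, we may concentrate $u$ on
$N\setminus S$. Hence $\bar v_\prec$ is a cofinite game. If
$S_k\downarrow\emptyset$, then $S_k$ eventually misses any $n$ given couples,
and then $\bar v_\prec(S_k)\leq2^{1-n}$ by Lemma~\ref{lem:order}(i).

It remains to show that ${\prec}\mapsto\bar v_\prec$ is continuous, for then
the proof of Theorem~\ref{thm:no}(ii) applies. Let $F$ be finite. Consider the
vectors $x\geq0$ supported in $F$ with $x(F')\leq1$ for all dispensable
$F'\subseteq F$. The restriction of a core element to $F$ is such a vector.
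Conversely, each such $x$ has $x(F)\leq2$, as we see by splitting $F$ according
to the second coordinate, and $x+(2-x(F))u\in\bacore(v_\prec)$. Therefore
$\bar v_\prec(N\setminus F)=2-\max_x x(F)$ depends only on the order of the
couples that meet~$F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

The first limit yields payoff vectors which satisfy every coalition up to a
small deficit. The second makes their tails small. We then glue these vectors
together, compensating each coalition through its first member.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N=\N$. By \eqref{eq:easy}, $b_2(0)\leq\tau(v)$. For the converse, let $c$
be a real number with $b_2(0)<c$, and put $D=c-v(N)>0$. We show that
$\tau(v)\leq c$.

\smallskip
{\it Step 1: the game is bounded above.} The coalitions $N$ and $S$ with
weights $1$ and $1/n$ show that $b_0(\chi_N/n)\geq v(N)+v(S)/n$. If $v$ were
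unbounded above, then $b_0(\chi_N/n)=\infty$ for all~$n$, and so
$b_1(0)=\infty$. But $b_1(0)\leq b_2(0)<c$.

\smallskip
{\it Step 2: if $b_1(g)<c$ and $\delta>0$, then there is a finitely supported
vector $y$ such that}
\begin{equation}\label{eq:approx}
y(S)\geq v(S)-\delta\quad(S\in\A),
\qquad y(N)+\sum_ig(i)|y_i|\leq c .
\end{equation}
Suppose not, and fix~$n$. For vectors supported in $[n]$, the first group of
constraints reduces to finitely many. Namely, for every set $Q$ of the form
$S\cap[n]$ with $S\in\A$, it requires
$$
y(Q)\geq\sup\{\,v(S):S\in\A,\ S\cap[n]=Q\,\}-\delta .
$$
These suprema are finite by Step~1. Apply Lemma~\ref{lem:farkas} with $I=[n]$
and $h=\chi_{[n]}$. Its last inequality is strict, so we may replace each
supremum by the value of a coalition that nearly attains it. We obtain a
weighted collection, of total weight $\Lambda=\sum_p\lambda_p$, and a
$\rho\geq0$ such that
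$$
\Bigl|\sum_p\lambda_p\chi_{S_p}-\rho\Bigr|\leq\rho g\quad\text{on }[n],
\qquad
\sum_p\lambda_pv(S_p)>\rho c+\delta\Lambda .
$$
Add the coalition $N$ with weight $\theta=\delta\Lambda/D$. Since
$\delta\Lambda+\theta v(N)=\theta c$, the enlarged collection has value greater
than $(\rho+\theta)c$. We have $\rho+\theta>0$, since otherwise the strict
inequality would read $0>0$. Divide all weights by $\rho+\theta$. The resulting
collection has value greater than~$c$, and its deviation from $\chi_N$ is
$$
\frac{\bigl|\sum_p\lambda_p\chi_{S_p}-\rho\bigr|}{\rho+\theta}.
$$
This is at most $g$ on~$[n]$. Everywhere, it is at most
$(\Lambda+\rho)/(\rho+\theta)\leq M$, where $M=\max(1,D/\delta)$ does not
depend on~$n$. Thus $b_0(g+M\chi_{T_n})>c$ for all~$n$. It follows that
$b_1(g)\geq c$, a contradiction.

\smallskip
{\it Step 3: gluing.} Fix $\eta\in(0,1)$ and let $M_j=2^j(D+1)/\eta$. For
each~$j$ we have $M_j\chi_{T_m}\downarrow0$ as $m\to\infty$. Since $b_2(0)<c$,
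we can choose $1\leq m_1<m_2<\cdots$ with $b_1(M_j\chi_{T_{m_j}})<c$. Put
$\delta_j=\eta2^{-j}/m_{j+1}$. Let $y^j$ satisfy \eqref{eq:approx} with
$g=M_j\chi_{T_{m_j}}$ and $\delta=\delta_j$, and let
$z^j=|y^j|\chi_{T_{m_j}}$.

As $y^j(N)\geq v(N)-1$, the second inequality in \eqref{eq:approx} gives
$M_jz^j(N)\leq D+1$, that is, $z^j(N)\leq\eta2^{-j}$. It also gives
$y^1(N)\leq c$. Hence
$$
x=y^1+\sum_{j=1}^\infty z^j+\sum_{j=1}^\infty\delta_j\chi_{[m_{j+1}]}
$$
is summable, and $x(N)\leq c+2\eta$.

Let $S\in\A$ be non-empty, with least element~$i$. If $i\leq m_2$, then
$x(S)\geq y^1(S)+\delta_1\geq v(S)$. Otherwise $m_j<i\leq m_{j+1}$ for some
$j\geq2$. Then $S\subseteq T_{m_j}\subseteq T_{m_1}$, so $y^1+z^1\geq0$ and
$z^j\geq y^j$ on~$S$. Therefore
$$
x(S)\geq z^j(S)+\delta_j\geq y^j(S)+\delta_j\geq v(S).
$$
So $x$ is a majorant, and $\tau(v)\leq c+2\eta$. Let $\eta\to0$.
\end{proof}

The next example shows that Theorem~\ref{thm:two} is tight, even for bounded
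non-negative games without restricted cooperation.

\begin{example}\label{ex:one}
Let $N=\N$. For $m\geq1$ and $0\leq r<2^m$, put
$E_{m,r}=\{\,i>m:i\equiv r\pmod{2^m}\,\}$. Define a cofinite game by $v(N)=1$
and, for cofinite $S\neq N$,
$$
v(S)=\max\{\,2^{-m}:E_{m,r}\subseteq S\text{ for some }r\,\}.
$$
A summable majorant $x$ would have $x(E_{m,r}\cup T_n)\geq2^{-m}$ for all~$n$,
hence $x(E_{m,r})\geq2^{-m}$. Summing over $r$ gives $x(T_m)\geq1$ for
all~$m$, which is impossible. So $\tau(v)=\infty$.

Nevertheless, the game is weakly $1$-balanced. Let $y^k$ be the uniform
probability on $\{k+1,\dots,k+2^k\}$. Then $y^k(E_{m,r})=2^{-m}$ for $m\leq k$,
so $y^k(S)\geq v(S)-2^{-k}$ for every cofinite~$S$. Consider a weighted
collection that deviates from $\chi_N$ by at most~$g$. Its cofinite members
have a common player, so their total weight is at most $1+\|g\|$. Hence
$$
b_0(g)\leq1+\sum_ig(i)y^k_i+2^{-k}(1+\|g\|).
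$$
If $g_n\downarrow0$, then $\inf_nb_0(g_n)\leq1+2^{-k}(1+\|g_1\|)$ for
every~$k$. Thus $b_1(0)=1=v(N)$.
\end{example}

\section{Proofs of Theorems~\ref{thm:trans} and~\ref{thm:strict}}
\label{sec:trans}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
The ``only if'' part is \eqref{eq:easy}. For the ``if'' part, assume
$q_{\omega_1}(0)=0$. Give $N$ a topology witnessing regularity, and let the
sets $A_{j,m}$ be as in Lemma~\ref{lem:tight}. By Lemma~\ref{lem:iter},
$q_{\omega_1}$ is continuous from above. So we can choose $\gamma>0$ and then,
successively, $m_1,m_2,\dots$ such that the tolerances
\begin{equation}\label{eq:gJ}
g_J=\gamma\chi_N+\sum_{j=1}^J2^j\chi_{A_{j,m_j}}\qquad(J=0,1,2,\dots)
\end{equation}
all satisfy $q_{\omega_1}(g_J)<1$. In particular, $q_0(g_J)<1$.

Fix $J$ and a finite field $\mathcal F\subseteq\Sigma$ containing $A_{j,m_j}$
for $j\leq J$. Let $I$ consist of one player from each atom of~$\mathcal F$.
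We claim that some signed measure $y$ carried by $I$ satisfies
$$
y(N)=v(N),\qquad y(S)\geq v(S)\quad(S\in\A\cap\mathcal F),
\qquad\int g_J\,d|y|\leq1 .
$$
If not, apply Lemma~\ref{lem:farkas} with $h=0$ and $c=1$, writing the equality
as two inequalities. We obtain a weighted collection from $\A\cap\mathcal F$
and numbers $\lambda_0,\rho\geq0$ with
$$
\Bigl|\sum_p\lambda_p\chi_{S_p}-\lambda_0\chi_N\Bigr|\leq\rho g_J,
\qquad\sum_p\lambda_pv(S_p)-\lambda_0v(N)>\rho .
$$
The first inequality holds on~$I$, and hence on~$N$, as both sides are constant
on the atoms. Increasing $\rho$ slightly, we may assume $\rho>0$. Division by
$\rho$ gives $q_0(g_J)>1$, a contradiction.

Now consider the following conditions on $\nu\in\ba(\Sigma)$:
$$
\nu(N)=v(N),\qquad\nu(S)\geq v(S)\quad(S\in\A),
\qquad|\nu|(A_{j,m_j})\leq2^{-j}\quad(j\in\N).
$$
Each defines a weak* closed set. By the claim, any finitely many of them are
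met in the ball $\{\,\nu:|\nu|(N)\leq1/\gamma\,\}$. This ball is weak* compact
by Alaoglu's Theorem, so some $\nu$ meets all the conditions.

Let $\mu$ be given by Lemma~\ref{lem:tight}. Then $\mu(N)=v(N)$. In case~(a),
$\mu=\nu\geq v$ on~$\A$. In case~(b), $\nu\geq0$, and
$\mu(S)\geq\mu(F)\geq\nu(F)\geq v(F)$ for every closed $F\subseteq S$, whence
$\mu(S)\geq v(S)$. In both cases $\mu\in\cacore(v)$.
\end{proof}

To show that a game survives $\alpha$ limits we use the next lemma. Here
$\omega\alpha$ is the ordinal product, consisting of $\alpha$ consecutive
blocks of order type~$\omega$. Each limit will use up one block. For a sequence
$s=(s_1,\dots,s_n)$, we write $s|k=(s_1,\dots,s_k)$. ``Decreasing'' means
strictly decreasing, and the empty sequence is decreasing.

\begin{lemma}\label{lem:rank}
Let $\alpha\geq1$ be countable, let $c\in\R$, and let $\varphi_0$ be a monotone
functional on the tolerances. Suppose that a countably additive probability
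$\pi_s$ is assigned to every non-empty finite decreasing sequence $s$ of
ordinals below $\omega\alpha$. Suppose also that
\begin{equation}\label{eq:rank}
\varphi_0(g)\leq c+\sum_{k=1}^n2^{1-k}\int g\,d\pi_{s|k}+2^{1-n}\|g\|
\end{equation}
for every tolerance $g$ and every decreasing sequence $s$ in $\omega\alpha$ of
length $n\geq0$. Then $\varphi_\alpha(0)\leq c$.
\end{lemma}

\begin{proof}
We show by induction on $\beta\leq\alpha$ that \eqref{eq:rank} holds with
$\varphi_\beta$ in place of $\varphi_0$ whenever all terms of $s$ are at least
$\omega\beta$. The case $\beta=0$ is the assumption, and the limit case is
immediate.

Let $\beta<\alpha$, let the terms of $s$ be at least $\omega(\beta+1)$, and let
$g_m\downarrow g$. Append to $s$ the $r$ terms
$\omega\beta+(r-1),\dots,\omega\beta+1,\omega\beta$. Apply the induction
hypothesis to the longer sequence and to~$g_m$, and let $m\to\infty$. By
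dominated convergence,
$$
\inf_m\varphi_\beta(g_m)\leq c+\sum_{k=1}^n2^{1-k}\int g\,d\pi_{s|k}
+\sum_{k=n+1}^{n+r}2^{1-k}\|g\|+2^{1-n-r}\|g_1\| .
$$
Letting $r\to\infty$ gives the assertion for $\beta+1$. Finally, take
$\beta=\alpha$, the empty sequence, and $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $v$ be the game of Section~\ref{sec:no} for $P=\omega\alpha$ with its
natural order. After relabelling the couples, it belongs to~$\mathcal G$.
Assign to each non-empty decreasing sequence the uniform probability on the
couple indexed by its last term. By Lemma~\ref{lem:order}(i) and
\eqref{eq:weak}, $q_0$ satisfies \eqref{eq:rank} with $c=0$. So $v$ is
$\alpha$-balanced.

For the other assertion, let $H_\beta=\{\,f:(f,0)\in K_\beta\,\}$. These are
convex cones, and $H_{\beta+1}$ contains the bounded pointwise limits of
sequences from~$H_\beta$. The left-hand side of \eqref{eq:key} belongs
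to~$H_0$: take the coalitions $N\setminus F_{n,0}$ and $N\setminus F_{n,1}$
with weights~$1$, and $\rho=1$. Hence $\chi_{L_s}-\chi_{C_s}\in H_1$ for all
$s<\omega\alpha$.

Put $L_{\omega\alpha}=N$. We show by induction on $s\leq\omega\alpha$ that
$$
-\chi_{L_s}\in H_{\beta+1}\qquad\text{if $s=\omega\beta+n$ with $n$ finite.}
$$
This is trivial for $s=0$. The step from $s$ to $s+1$ follows from
$$
-\chi_{L_{s+1}}=(\chi_{L_s}-\chi_{C_s})+2(-\chi_{L_s}).
$$
If $s=\omega\beta$ with $\beta\geq1$, then $-\chi_{L_t}\in H_\beta$ for all
$t<s$, and we let $t$ increase to $s$ along a sequence.

For $s=\omega\alpha$ we get $(-\chi_N,0)\in K_{\alpha+1}$. Adding
$(\chi_N,2)\in K_0$ gives $(0,2)\in K_{\alpha+1}$. By Lemma~\ref{lem:seq},
$q_{\alpha+1}(0)\geq2$.
\end{proof}

\section{Games with a continuum of players}\label{sec:cont}

Step~3 in the proof of Theorem~\ref{thm:two} pays a positive bonus to every
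player, which is possible only for countably many players. The restriction is
essential.

\begin{theorem}\label{thm:cont}\leavevmode
\begin{enumerate}
\item[\rm(i)] Every regular game satisfies $\tau(v)=b_{\omega_1}(0)$.
\item[\rm(ii)] For every countable ordinal $\alpha\geq1$, there is a regular
non-negative game on the Borel sets of an uncountable Polish space which is
weakly $\alpha$-balanced and has $\tau(v)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In view of \eqref{eq:easy}, it suffices to show that $\tau(v)\leq c$
whenever $b_{\omega_1}(0)<c<\infty$. We follow the proof of
Theorem~\ref{thm:trans}. Choose tolerances \eqref{eq:gJ} with
$b_{\omega_1}(g_J)<c$, and let $\mathcal F$ and $I$ be as there. Some $y$
carried by $I$ satisfies $y\geq v$ on $\A\cap\mathcal F$ and
$y(N)+\int g_J\,d|y|\leq c$. Indeed, otherwise Lemma~\ref{lem:farkas} with
$h=\chi_I$ gives a weighted collection of value greater than $\rho c$ which
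deviates from $\rho\chi_N$ by at most $\rho g_J$. If $\rho=0$, only the empty
coalition has positive weight, and $0>0$. If $\rho>0$, then $b_0(g_J)>c$. Both
are impossible.

Put $R=c-v(N)$. Then $y(N)\leq c$ and $\int g_J\,d|y|\leq R$. Compactness of
the ball of radius $R/\gamma$ gives a majorant $\nu$ with $\nu(N)\leq c$ and
$|\nu|(A_{j,m_j})\leq R2^{-j}$ for all~$j$. As before,
Lemma~\ref{lem:tight} turns $\nu$ into a countably additive majorant with the
same total.

\smallskip
(ii) {\it The game.} Let $W$ be the countable discrete set of all finite
sequences of ordinals below $\omega\alpha$. Write $|w|$ for the length of~$w$.
A {\it child\/} of $w$ is an extension of $w$ by one term. Let
$N=(W\setminus\{\emptyset\})\times\{0,1\}^\N$, let
$N_w=\{w\}\times\{0,1\}^\N$, and let $\pi_w$ be the fair coin-tossing
probability on~$N_w$.

For finite $U\subseteq W$, let $\partial U$ be the set of those children of
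decreasing members of $U$ which do not belong to~$U$. If $\emptyset\in U$, put
$d=1+\max_{w\in U}|w|$ and, for $z\in\{0,1\}^d$,
$$
S_{U,z}=\{\,(w,\xi)\in N:w\in\partial U,\ \xi_i=z_i\text{ for }
1\leq i\leq d-|w|\,\}.
$$
Then $\pi_w(S_{U,z})=2^{|w|-d}$ for $w\in\partial U$. Since
$\partial U\neq\emptyset$, the set $S_{U,z}$ determines~$d$; it is neither
empty nor equal to~$N$. So we may define $v(S_{U,z})=2^{1-d}$, $v(N)=2$, and
$v(S)=0$ for all other Borel sets. The sets $S_{U,z}$ are closed, so the game
is regular.

\smallskip
{\it The game is weakly $\alpha$-balanced.} Take a decreasing sequence $s$ of
length $n\geq0$ and a weighted collection deviating from $\chi_N$ by at
most~$g$. The collection involves finitely many sets~$U$. Choose a child $w$ of
$s$ outside all of them, and put
$$
\nu=\sum_{k=1}^n2^{1-k}\pi_{s|k}+2^{1-n}\pi_w .
$$
Then $\nu(N)=2$. For each $U$ involved, let $w'$ be the first of
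$s|1,\dots,s|n,w$ that is not in~$U$. It belongs to $\partial U$, so
$\nu(S_{U,z})\geq2^{1-|w'|}2^{|w'|-d}=v(S_{U,z})$. Hence the value of the
collection is at most $2+\int g\,d\nu$. Thus $b_0$ satisfies \eqref{eq:rank}
with $c=2$, and Lemma~\ref{lem:rank} gives $b_\alpha(0)=2$.

\smallskip
{\it There is no countably additive majorant.} Suppose $\mu$ is one, and put
$a_w=2^{|w|}|\mu|(N_w)$. The function $\sum_z\chi_{S_{U,z}}$ equals $2^{|w|}$
on $N_w$ for $w\in\partial U$, and vanishes elsewhere. Summing the inequalities
$\mu(S_{U,z})\geq2^{1-d}$ over $z$ therefore gives
\begin{equation}\label{eq:cut}
\sum_{w\in\partial U}a_w\geq2
\qquad\text{for every finite $U\subseteq W$ with $\emptyset\in U$.}
\end{equation}
Call $s\in W$ {\it good\/} if for every $\eps>0$ there is a finite $U\ni s$ with
$\sum_{w\in\partial U}a_w<\eps$. A sequence $s$ that is not decreasing is good,
because $\partial\{s\}=\emptyset$.

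If all children of $s$ are good, then so is~$s$. Indeed, the numbers $a_w$ are
summable over the children of~$s$. Choose finitely many children so that the
others contribute less than $\eps/2$. Take finite sets witnessing that the
chosen children are good, whose boundaries together contribute less than
$\eps/2$. Their union with $\{s\}$ is the required set~$U$.

By \eqref{eq:cut}, the empty sequence is not good. So it has a child that is
not good, which again has such a child, and so on. All these sequences are
decreasing, so we obtain an infinite decreasing sequence of ordinals, a
contradiction.
\end{proof}

We close by showing that regularity cannot be dropped from
Theorem~\ref{thm:trans}. The game is the familiar one arising from the
incompatibility of measure and category.

\begin{example}
Let $N=[0,1]$ and let $\A=\Sigma$ be the Borel $\sigma$-field. Put $v(S)=1$ if
$S$ is comeager, and $v(S)=0$ otherwise. Every Borel probability on $[0,1]$
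vanishes on some dense $G_\delta$ set, so $\cacore(v)=\emptyset$.

For a tolerance $g$, let $\psi(g)$ be the largest $t$ such that $g\geq t$ on a
comeager set. Since countable intersections of comeager sets are comeager and
non-empty, $\psi$ is well defined, monotone and continuous from above, and
$\psi(0)=0$. Suppose that $|\sum_p\lambda_p\chi_{S_p}-\rho\chi_N|\leq g$. At
every player $i$ who belongs to all the comeager sets among the $S_p$, we have
$\sum_p\lambda_pv(S_p)-\rho\leq g(i)$. Hence $q_0\leq\psi$. By
Lemma~\ref{lem:iter}, the game is $\alpha$-balanced for every
countable~$\alpha$.
\end{example}

\end{document}
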